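# Anytime-Constrained Planning with the Optimal Horizon Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in Markov Decision Processes with $d$ anytime constraints and signed costs bounded above by $c_{\max}$. McMahan and Zhu (2024) compute a policy that has at least the optimal value and never exceeds a budget by more than $\epsilon$. Their time and space bounds grow at least as fast as $H^{2d+1}$ in the horizon $H$. We obtain the same guarantee in $\tilde O\big(H^{3(d+1)/2}S^2An\,(c_{\max}/\epsilon)^d\big)$ time, where $n$ is the support size of the costs. The method rounds costs without bias and lets the planner hedge against the rounding outcome. Both the algorithm and its policy are deterministic. We also prove that the coefficient $3/2$ is optimal under the Strong Exponential Time Hypothesis: for every $d\ge3$, approximate feasibility alone requires time $H^{3(d-1)/2-o(1)}$. The exponent $d$ of $1/\epsilon$ is optimal as well. More generally, with $L=Hc_{\max}/\epsilon$, each constraint multiplies the running time by about $L\min\{\sqrt H,L\}$, and this factor is necessary for every polynomial relation between $L$ and $H$.

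## 1 INTRODUCTION

Let $M$ be a constrained Markov Decision Process (cMDP) with costs in $\mathbb R^d$ and budget vector $B$. A policy meets the *anytime constraint* if, with probability one, every partial sum of its costs is at most $B$. The goal is to maximize expected reward over such policies. For instance, a delivery drone must never drain its battery or overheat its motors. Charging and cooling are negative costs, so each cumulative cost can rise and fall many times in an episode.

McMahan and Zhu (2024) introduced this problem and proved that feasibility is NP-hard for $d\ge2$. Their approximation theorem therefore allows a violation of $\epsilon$ while keeping the optimal value. The algorithm rounds each cost down to a multiple of $\epsilon/H$. The relevant cumulative costs span a range of $Hc_{\max}$, so each constraint multiplies the state space by $H^2c_{\max}/\epsilon$. Their hardness results justify the form of the guarantee but not this factor, and they list sharper complexity lower bounds as an open direction.

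Unbiased random rounding suggests a coarser grid, since its errors grow like $\sqrt H$. On its own, however, it does not suffice. Its errors are small only with high probability, whereas the constraint must hold surely. The optimal value is also discontinuous in the budget, so interpolating a value table gives no exact value guarantee.

**Our Contributions.** We overcome both difficulties and show that the resulting grid is essentially the right one. Define

$$L:=\frac{Hc_{\max}}{\epsilon},\qquad F:=\min\{\sqrt H,\;L\}.$$

Theorem 2 computes an optimal-value, $\epsilon$-feasible policy in $\tilde O(H^2L^dF^{d-1}S^2An)$ time. Theorem 1 shows that $(LF)^{d-1}$ time is necessary up to subpolynomial factors, even without rewards. The two bounds differ by a polynomial whose degree does not depend on $d$.

The table compares the dependence on $H$ when $c_{\max}/\epsilon$ is fixed. Our upper bounds are smaller for every $d\ge2$, and the powers of $S$, $A$, $n$ and $c_{\max}/\epsilon$ are unchanged.

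| | McMahan and Zhu (2024) | This paper |
|---|---|---|
| Time, finite cost support | $H^{2d+1}$ | $H^{3(d+1)/2}$ |
| Time, arbitrary cost distributions | $H^{4d+1}$ | $H^{(7d+3)/2}$ |
| Policy storage | $H^{2d+1}$ | $H^{3(d+1)/2}$ |
| Conditional time lower bound, $d\ge3$ | none | $H^{3(d-1)/2-o(1)}$ |

The earlier bounds come from their Theorem 5 and Corollary 3. The first row also uses their Proposition 3.

### 1.1 Related Work

**Anytime Constraints.** McMahan (2024) gives an exactly feasible FPTAS for a single constraint. McMahan (2025a) extends one-sided cost rounding to Markov games. McMahan (2025b) obtains optimal value with additive violation for a broad class of constraints. These works widen the scope of approximation but do not lower the exponent $2d$ for multiple anytime constraints.

**Control with a Guide.** Steering a system alongside an auxiliary process is due to Krasovskii and Subbotin (1988). Krasovskii and Kotelnikova (2010) use stochastic guides, and Averboukh (2016) uses Markov chains on a lattice. Mean-preserving discretization is classical (Kushner and Dupuis, 2001), and our quadratic penalty follows the error analysis of Crandall and Lions (1984). Those results approximate a continuous payoff. We add a hedge that moves all discretization error into the budget, so no reward is lost.

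**Lower Bounds.** Chatterjee et al. (2010) use a clause-and-literal game to prove coNP-hardness of energy games in unbounded dimension. Doron-Arad et al. (2024) prove fine-grained bounds for multidimensional knapsack. Like them, we test equality using a number and its complement. Our reduction also uses the approachability strategy of Blackwell (1956) and the separating-hyperplane view of Chatterjee and Velner (2013). Cumulative costs alone encode about $\log L$ bits per constraint. We encode another $\log F$ bits per constraint in the normal of the separating hyperplane.

## 2 ANYTIME CONSTRAINTS

**Constrained Markov Decision Processes.** A cMDP has $S$ states, $A$ actions, horizon $H$, initial state $s_0$, and budget $B\in\mathbb R^d$. Taking action $a$ in state $s$ at time $h$ yields expected reward $r_h(s,a)$, a cost $c\sim C_h(s,a)$, and an independent next state $s'\sim P_h(s,a)$. We write $|M|$ for the description size. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_i$ is the $i$th unit vector. Logarithms are base two.

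**Assumption 1.** Every entry of every supported cost is at most $c_{\max}>0$, and each cost distribution has at most $n$ support points.

Costs may be arbitrarily negative. Corollary 2 removes the finite-support condition.

**Objective.** A policy maps each history $\tau_h=(s_1,a_1,c_1,\dots,s_h)$, where $s_1=s_0$, to a distribution over actions. Its value $V^\pi$ is its expected total reward. It is *$\epsilon$-feasible* if

$$\mathbb P^\pi\Big[\forall h\in[H],\ \sum_{t\le h}c_t\le B+\epsilon\mathbf 1\Big]=1,$$

and *feasible* if this holds with $\epsilon=0$. Let $V^*$ be the best feasible value, or $-\infty$ if no policy is feasible.

**Definition 1 ($\epsilon$-Planning).** Given $M$ and $0<\epsilon\le Hc_{\max}$, either correctly report that no policy is feasible, or return an $\epsilon$-feasible policy $\pi$ with $V^\pi\ge V^*$. The policy's actions must be computable in polynomial time given access to the output.

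**Intractability.** Our lower bounds use the following assumption. It is implied by the Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001), which makes the same assertion for $k$-CNF formulas.

**Assumption 2.** There is no $\delta>0$ such that, for every $k$, satisfiability of Boolean circuits with $\nu$ inputs and $\nu^k$ gates can be decided in $O(2^{(1-\delta)\nu})$ time.

We build a cMDP in which the agent must repeatedly defend the claim that a circuit outputs false. Some input bits are stored in the cumulative cost. The others are encoded by prices at which the agent offers to trade one resource for another.

If the circuit is unsatisfiable, every price vector can be defended. The agent can then choose prices that keep $T$ unit trades within $O(\sqrt T)$ of the budget. If the circuit is satisfiable, the agent must keep missing one particular price vector by some $\Delta$, and it loses $\Omega(T\Delta)$. Prices therefore matter down to resolution about $1/\sqrt T$.

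**Theorem 1 (Hardness).** *Fix $d\ge2$ and a rational $\theta>0$, and let $\gamma^*:=(d-1)(\theta+\min\{\theta,1/2\})$. Given a circuit with $\nu$ inputs and $\mathrm{poly}(\nu)$ gates, one can construct, in $H^{3/2}\,\mathrm{polylog}\,H$ time, a cMDP with $d$ constraints, zero rewards and costs in $[-1,1]^d$, such that for $c_{\max}=1$ and $\epsilon=H^{1-\theta}$:*

1. *$(LF)^{d-1}=H^{\gamma^*}=2^\nu\,\mathrm{poly}(\nu)$;*
2. *if the circuit is unsatisfiable, some policy is feasible;*
3. *if the circuit is satisfiable, no policy is $\epsilon$-feasible.*

*Hence, if $\gamma^*>3/2$, Assumption 2 rules out $\epsilon$-planning on these instances in $O(H^\gamma)$ time for every $\gamma<\gamma^*$.*

The condition $\gamma^*>3/2$ only ensures that the bound exceeds the time needed to write the instance.

**Corollary 1 (Horizon Exponent).** *Under Assumption 2, for every $\delta>0$, rational $\theta>0$ and function $f$, no algorithm solves $\epsilon$-planning in $f(d)(LF)^{(1-\delta)d}|M|^{O(1)}$ time, even when $L=H^\theta$. In particular, $f(d)H^{(3/2-\delta)d}|M|^{O(1)}$ time is impossible when $\epsilon=c_{\max}$.*

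With rewards, the exponent of the accuracy can be determined exactly.

**Proposition 1 (Accuracy Exponent).** *Under Assumption 2, for every fixed $d\ge1$ and $\delta\in(0,1)$, no algorithm solves $\epsilon$-planning in $(c_{\max}/\epsilon)^{d-\delta}|M|^{O(1)}$ time on instances with $\epsilon\le c_{\max}$.*

## 3 LATTICE REDUCTION

We now reduce $\epsilon$-planning to a dynamic program on a small lattice.

**Normalization.** Subtract $B$ from every first-step cost. Delete each first-step action that now has a supported cost with a positive entry. No feasible policy uses these actions, and if none remain we report infeasibility. All cost entries are still at most $c_{\max}$.

With $x_h:=\sum_{t<h}c_t$, feasibility now means $x_h\le0$ for all $h\in[H+1]$, and $\epsilon$-feasibility means $x_h\le\epsilon\mathbf 1$. Set

$$R:=Hc_{\max},\qquad m:=32d\lceil F\rceil,\qquad \ell:=\frac\epsilon m,\qquad K:=\Big\lceil\frac{8H}m\Big\rceil,\qquad \eta:=\frac\ell K.$$

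Then $L=R/\epsilon$ and $H\eta\le\epsilon/8$.

**Rounding.** For a cost $c$, let $Z(c):=\ell\lfloor c/\ell+U\mathbf 1\rfloor$, where $U$ is uniform on $[0,1)$. Then $\mathbb E Z(c)=c$. Because all coordinates share $U$, the vector $Z(c)$ takes at most $d+1$ values. We call them $z_j$ and write $q_j>0$ for their probabilities.

A coordinate that drops below $-R$ can never violate its budget. Call coordinate $i$ *active* at time $h$ if $x_{t,i}\ge-R$ for all $t\le h$. For a fixed history, let

$$\sigma_h:=\sum_{i\text{ active at }h}\operatorname{Var}Z_i(c_h).$$

**Lemma 1 (Variance).** *Along every history, $\sum_h\sigma_h\le\epsilon^2/8$.*

**Augmented States.** The dynamic program replaces the cumulative cost by a point of a lattice that is fine only in the direction $\mathbf 1$.

**Definition 2 (Guides).** A *guide* is a point of $\ell\mathbb Z^d+\eta\mathbb Z\mathbf 1$ in which some entries may be *retired*, meaning replaced by $-\infty$. The map $\operatorname{cut}$ retires every entry below $-R$. Let $\Gamma$ be the set of guides whose finite entries lie in $[-R,0]$. The initial guide is $w_1:=-(\epsilon/2)\mathbf 1$, which lies in $\Gamma$ because $m$ is even.

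**Hedging.** To protect the value, we take the worst rounding outcome rather than the average one. In return, the planner may place a side bet on that outcome, settled in units of cost. A *hedge* is a vector $\beta$ with entries $\beta_j\in\eta\mathbb Z$ and $\sum_jq_j\beta_j\ge0$. Outcome $j$ adds $\beta_j$ to every coordinate of the guide.

**Definition 3 (Hedged Values).** Set $W_h(s,w):=-\infty$ if $w$ has a positive entry. Otherwise, set $W_{H+1}(s,w):=0$ and, for $h\le H$,

$$W_h(s,w):=\max_a\Big\{r_h(s,a)+\mathbb E_{c,s'}\big[Y_h(s',w,c)\big]\Big\},$$

$$Y_h(s',w,c):=\max_{\text{hedges }\beta}\ \min_j\ W_{h+1}\big(s',\operatorname{cut}(w+z_j+\beta_j\mathbf 1)\big).$$

A cut guide either has a positive entry or lies in the finite set $\Gamma$. Thus the maxima are attained, and only values on $\Gamma$ need to be stored.

**Lemma 2 (Optimism).** $W_1(s_0,w_1)\ge V^*$.

**Augmented Policies.** During execution, the agent selects the rounding outcome itself. Every outcome preserves the value, so it can choose the one that best controls the error. Let $\Phi(e):=\|e\|_2^2/\epsilon$. Given an error vector $e$ and the cost $c_h$, define $e^j$ by

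$$e^j_i:=\begin{cases}e_i+z_{j,i}-c_{h,i}&\text{if $i$ is active at time $h$,}\\ e_i&\text{otherwise.}\end{cases}\tag{1}$$

> **Algorithm 1: Hedged Planning and Interaction**
>
> 1. Compute $W$ on $\Gamma$ by backward induction. If $W_1(s_0,w_1)=-\infty$, return "Infeasible".
> 2. Set $x_1=e_1=0$. For $h=1,\dots,H$:
>    - Play an action attaining $W_h(s_h,w_h)$. Observe $c_h$ and $s_{h+1}$, and set $x_{h+1}=x_h+c_h$.
>    - Find a hedge $\beta$ attaining $Y_h(s_{h+1},w_h,c_h)$.
>    - Form the vectors $e^j$ from $e_h$ by (1), and choose $j$ minimizing $\Phi(e^j)-\beta_j$.
>    - Set $e_{h+1}=e^j$ and $w_{h+1}=\operatorname{cut}(w_h+z_j+\beta_j\mathbf 1)$.
>    - Also retire each entry $i$ of $w_{h+1}$ for which $x_{h+1,i}<-R$.

**Lemma 3 (Tracking).** *If $W_1(s_0,w_1)>-\infty$, the policy of Algorithm 1 is $\epsilon$-feasible and has value at least $W_1(s_0,w_1)$.*

### 3.1 Complexity Analysis

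We count arithmetic operations and stored numbers. The notation $O$ hides factors $d^{O(d)}$, and $\tilde O$ also hides powers of $\log(2HL)$. For rational inputs, all numbers have polynomial bit length.

The set $\Gamma$ has $O(HL)$ points along the direction $\mathbf 1$ and $O(LF)$ points along each of the other $d-1$ directions. Since $W$ is monotone along $\mathbf 1$, optimal hedges can be found by binary search.

**Theorem 2 (Approximation).** *Under Assumption 1, Algorithm 1 deterministically solves $\epsilon$-planning in*

$$\tilde O\big(H^2L^dF^{d-1}S^2An\big)$$

*time. Its policy is deterministic, uses $O(H^2L^dF^{d-1}S)$ space, and takes $\tilde O(1)$ time per step. If all rewards are zero, the planning time improves to $\tilde O\big(H(LF)^{d-1}S^2An\big)$.*

With zero rewards, the gap to Theorem 1 is thus the factor $HS^2An$, the cost of one backward pass through $M$.

## 4 APPROXIMATION GUARANTEES

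**Additive Approximation.** Substituting $F\le\sqrt H$ gives the bounds stated in the introduction.

**Corollary 2 (Additive).** *$\epsilon$-planning takes $\tilde O\big(H^{3(d+1)/2}S^2An(c_{\max}/\epsilon)^d\big)$ time, and the policy uses $O\big(H^{3(d+1)/2}S(c_{\max}/\epsilon)^d\big)$ space. For arbitrary cost distributions bounded above by $c_{\max}$, given an oracle for the probabilities of boxes, the same space bound holds and the time is $\tilde O\big(H^{(7d+3)/2}S^2A(c_{\max}/\epsilon)^{2d}\big)$.*

**Relative Approximation.** A policy is *$\epsilon$-relative feasible* if, almost surely, its cumulative cost in each coordinate $i$ never exceeds $B_i+\epsilon|B_i|$. We assume every $B_i\neq0$.

**Corollary 3 (Relative).** *If every supported cost satisfies $c_i\le\chi|B_i|$, then Corollary 2 holds for relative feasibility with $\chi$ in place of $c_{\max}$.*

For nonnegative costs the relevant range is smaller, and both theorems adapt to it.

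**Corollary 4 (Nonnegative Costs).** *If costs are nonnegative and finitely supported, $B>0$, and $\epsilon\le1$, then Theorem 2 holds for relative feasibility with $L:=2/\epsilon$. Under Assumption 2, time $f(d)(LF)^{(1-\delta)d}|M|^{O(1)}$ is impossible in this setting too, even when $L=\Theta(H^\theta)$ for a fixed rational $\theta>0$.*

**Limitations.** The lower bounds are conditional on Assumption 2. The policy keeps the $2d$ numbers in $x_h$ and $e_h$ in addition to its guide. Definition 3 is not the Bellman equation of an ordinary MDP, so standard learning algorithms do not apply to it directly, and we claim no new sample-complexity bound.

## 5 CONCLUSIONS

We determined how much each anytime constraint costs a planner who needs optimal value and an almost-sure violation bound. The factor is $L\min\{\sqrt H,L\}$, which is $H^{3/2}$ at constant accuracy. Hedged rounding attains it, and a polynomially smaller factor would give faster algorithms for circuit satisfiability.

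Two questions remain. The first is to close the gap between the exponents $3(d-1)/2$ and $3(d+1)/2$, which matters most for small $d$. The second is whether the lower bound persists when transitions and costs are deterministic.

## A Proofs for Section 2

We assume that circuits have binary AND and OR gates, with negations only at the inputs. This increases their size by a constant factor. Let $g$ be the number of gates.

Both reductions use the standard *evaluation walk*. A token starts at the output gate and moves to an input literal in at most $g$ steps. At an AND gate, the agent chooses which input to follow. At an OR gate, the choice is uniformly random. For any fixed assignment, two facts hold.

- If the output is false, the agent can ensure that the final literal is false.
- If the output is true, then whatever the agent does, the final literal is true with probability at least $2^{-g}$.

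When a state permits only some actions, the remaining actions are copies of a permitted one.

### A.1 Proof of Theorem 1

**Parameters.** Let $H$ range over the powers of two for which $L=H^\theta$ is also a power of two. Let $T$ be the largest power of four with $T(g+2)\le H/2$. Define

$$\xi:=\min\Big\{1,\frac\epsilon{\sqrt T}\Big\},\qquad Q:=\frac{\xi T}{\epsilon}=\min\Big\{\frac T\epsilon,\sqrt T\Big\},\qquad G:=12d\epsilon,$$

$$b_1:=\Big\lfloor\log\frac{L}{\log^2H}\Big\rfloor,\qquad b_2:=\Big\lfloor\log\frac Q{32d}\Big\rfloor,\qquad N:=2^{b_1}-1.$$

Since $T\ge H/(8(g+2))$, we have $Q\ge F/(8(g+2))$. Therefore $2^{b_1+b_2}=\Omega\big(LF/(g\log^2H)\big)$. Consecutive admissible values of $H$ differ by a constant factor, so we can choose $H$ with

$$(d-1)(b_1+b_2)\ge\nu\qquad\text{and}\qquad 2^\nu\le H^{\gamma^*}\le2^\nu\,\mathrm{poly}(\nu).$$

This gives item 1. For large $\nu$, both $b_1$ and $b_2$ are positive, and $Q$ is an integer.

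Pad the circuit with unused inputs. Split the inputs into *coarse* words $u_1,\dots,u_{d-1}$ of $b_1$ bits and *fine* words $y_1,\dots,y_{d-1}$ of $b_2$ bits. We identify words with nonnegative integers.

A *price* is an element of $\{0,1/Q,\dots,1\}$. Let $\Delta:=2^{-b_2-2}\ge8d/Q$, and give each fine word $y$ the code point

$$p(y):=\tfrac14+y\Delta\in[\tfrac14,\tfrac12).$$

A price *decodes* to the word with the nearest code point, with ties broken in a fixed way. A price that does not decode to $y$ is at distance at least $\Delta/2$ from $p(y)$. Since $1/Q<\Delta/2$, every word is the decoding of some price.

**Construction.** The cMDP has three phases.

1. *Writing.* The coarse words $u_i$ are drawn uniformly. For each $i<d$, the process charges $Gu_i$ to coordinate $i$ and $G(N-u_i)$ to coordinate $d$.

2. *Trading.* There are at most $T$ rounds. Each begins with a fair coin that may end the phase. Otherwise, the evaluation walk selects a literal. A literal on a coarse bit ends the phase and is remembered. For a literal on a bit of $y_i$, the agent must quote a price $p$ whose decoding makes the literal false. It then incurs the cost
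$$\pm\,\xi\big((1-p)\mathbf 1_i-p\,\mathbf 1_d\big),\tag{2}$$
with a uniformly random sign.

3. *Auditing.* The agent reports words $u'_i\in\{0,\dots,N\}$. If a literal was remembered, the report must make it false. For each $i<d$, the process charges $G(N-u'_i)$ to coordinate $i$ and $Gu'_i$ to coordinate $d$.

The budgets are $B_i:=GN+2\epsilon$ for $i<d$ and $B_d:=(d-1)GN+2\epsilon$.

Writing and auditing proceed one bit at a time. One step selects the bit, and its share of the charge is paid in $J:=\lceil2^{b_1}G\rceil$ equal installments. Each installment lies in $[0,1]^d$. Each of these two phases takes $(d-1)b_1(J+1)=O(H/\log H)$ steps, which is at most $H/4$ for large $H$. A trading round takes $g+2$ steps. Zero-cost steps pad short walks, short phases and the episode.

The state records only a current bit, a gate, a remembered literal and a constant number of flags. Thus $S=\mathrm{polylog}\,H$, $A\le Q+1\le\sqrt H$, and $n\le2$. All numbers have $O(\log H)$ bits, so the instance can be written in $H^{3/2}\,\mathrm{polylog}\,H$ time.

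Let $v$ denote the running sum of the trades (2). At the end of the episode,

$$\sum_{h\le H}c_h-B=GD+v-2\epsilon\mathbf 1,\qquad D:=\Big(u_1-u_1',\ \dots,\ u_{d-1}-u'_{d-1},\ \sum_{i<d}(u'_i-u_i)\Big).\tag{3}$$

**Claim 1.** *If the circuit is unsatisfiable, some policy is feasible.*

*Proof.* The agent reads $u$ from its history. Let $v^+$ be the coordinatewise positive part of $v$. At the start of each round, for each $i<d$, the agent computes a price $p_i$ nearest to $v_i^+/(v_i^++v_d^+)$, taking $0/0:=0$. Let $y_i$ be the decoding of $p_i$.

The circuit is false on $(u,y)$, so the agent can steer the walk to a false literal. If that literal belongs to $y_i$, it quotes $p_i$. In the audit it reports $u'=u$. All these moves are permitted.

Consider a trade $t$ at price $p_i$. We have $\|t\|_2\le\xi$ and

$$|\langle v^+,t\rangle|=\xi\,\big|v_i^+-p_i(v_i^++v_d^+)\big|\le\frac{\xi(v_i^++v_d^+)}{2Q}\le\frac{\xi\|v^+\|_2}{Q}.$$

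Since $v+t\le v^++t$, it follows that

$$\|(v+t)^+\|_2^2\le\|v^++t\|_2^2\le\big(\|v^+\|_2+\xi/Q\big)^2+\xi^2.$$

By induction, $\|v^+\|_2\le\xi\sqrt k+k\xi/Q$ after $k$ trades. For $k\le T$, each term is at most $\epsilon$. Hence $v\le2\epsilon\mathbf 1$ at all times.

The other charges are nonnegative and, because $u'=u$, they sum to $B-2\epsilon\mathbf 1$. Every partial sum of the costs is therefore at most $B$. ∎

**Claim 2.** *If the circuit is satisfiable, no policy is $\epsilon$-feasible.*

*Proof.* Let $(u^*,y^*)$ be a satisfying assignment, and put $p_i^*:=p(y_i^*)$. Define $\lambda_d:=1$ and $\lambda_i:=p_i^*/(1-p_i^*)$ for $i<d$. All entries of $\lambda$ lie in $[1/3,1]$.

Fix any policy. We build a history of positive probability by following any actions the policy supports and selecting the random outcomes as follows.

- The writing phase produces $u^*$.
- The coin ends the trading phase exactly when some entry of $v$ exceeds $3\epsilon$.
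- Each walk ends at a literal that is true under $(u^*,y^*)$.
- Each trade has the sign that makes its inner product with $\lambda$ nonnegative.

A price $p$ quoted for $y_i$ must falsify a true literal, so it does not decode to $y_i^*$. The trade therefore increases $\langle\lambda,v\rangle$ by

$$\xi\,|(1-p)\lambda_i-p|=\xi\,\frac{|p_i^*-p|}{1-p_i^*}\ge\frac{\xi\Delta}2.\tag{4}$$

Since $\xi\le\epsilon$, the stopping rule gives $v\le4\epsilon\mathbf 1$ throughout. Together with $\langle\lambda,v\rangle\ge0$, this implies

$$v_i\ge-12(d-1)\epsilon\qquad\text{for every }i.\tag{5}$$

First suppose the agent reports $u'\ne u^*$. Then $D$ is a nonzero integer vector whose entries sum to zero, so some $D_i\ge1$. By (3) and (5), coordinate $i$ exceeds its budget by at least $12d\epsilon-12(d-1)\epsilon-2\epsilon>\epsilon$.

Now suppose $u'=u^*$. No literal was remembered, since the report would have had to falsify it. So either the coin ended the phase or all $T$ trades took place. In the latter case, (4) gives

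$$\langle\lambda,v\rangle\ge T\xi\Delta/2=Q\epsilon\Delta/2\ge4d\epsilon.$$

In both cases some $v_i>3\epsilon$. Since $D=0$, equation (3) again shows a violation larger than $\epsilon$. ∎

By the two claims, an $\epsilon$-planning algorithm reports infeasibility exactly when the circuit is satisfiable. If it runs in $O(H^\gamma)$ time, it decides satisfiability in $2^{\nu\max\{\gamma,3/2\}/\gamma^*}\mathrm{poly}(\nu)$ time. The coefficient of $\nu$ is below one and does not depend on the polynomial bounding $g$. This contradicts Assumption 2. ∎

### A.2 Proof of Corollary 1

Let $\mu:=\theta+\min\{\theta,1/2\}$. On the instances of Theorem 1, the proposed running time is $O(H^{(1-\delta)d\mu+C})$ for a constant $C$ independent of $d$. For a large enough fixed $d$, both this exponent and $3/2$ are smaller than $\gamma^*=(d-1)\mu$. This contradicts Theorem 1. The last statement is the case $\theta=1$. ∎

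### A.3 Proof of Proposition 1

Pad the circuit so that $\nu=db$, and split its inputs into $d$ words of $b$ bits. Set $N:=2^b-1$, $B:=N\mathbf 1$, $\epsilon:=1/2$ and $V_0:=dN/2$.

At the first step, the agent may leave with reward $V_0-2^{-\nu-g-1}$ and no cost. If it stays, the following happens.

1. Uniform words $u_i$ are drawn, and $u_i$ is charged to coordinate $i$.
2. One evaluation walk selects a literal.
3. The agent reports words $u'_i$ that falsify the literal. For each $i$, it pays $N-u'_i$ in coordinate $i$ and receives the same amount as reward.

Words are handled one bit per step, so $|M|=\mathrm{poly}(\nu)$ and we may take $c_{\max}=2^b$.

Costs are nonnegative integers, so feasibility and $\epsilon$-feasibility both mean that $u'\ge u$ almost surely. Under this condition, the reward for staying is at most $\sum_i(N-u_i)$, which has mean $V_0$. The reward is smaller by at least one whenever $u'\ne u$.

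If the circuit is unsatisfiable, the agent can always report $u'=u$. Then $V^*=V_0$, and any solution stays with probability one. If the circuit is satisfiable, the selected literal is true under $u$ with probability at least $2^{-\nu-g}$, which forces $u'\ne u$. Staying is then worth at most $V_0-2^{-\nu-g}$, and any solution leaves with probability one.

The first action thus decides satisfiability. The proposed running time is $2^{(1-\delta/d)\nu}\mathrm{poly}(\nu)$, which contradicts Assumption 2. ∎

## B Proofs for Section 3

We use two elementary facts. Since the rounding is unbiased, the vectors in (1) satisfy

$$\sum_jq_j\Phi(e^j)=\Phi(e)+\sigma_h/\epsilon.\tag{6}$$

Since $(|e_i|-\epsilon/2)^2\ge0$, every vector $e$ satisfies

$$|e_i|\le\Phi(e)+\epsilon/4.\tag{7}$$

For a history $\tau_h$, write $\alpha_h:=\sum_{t<h}\sigma_t/\epsilon$. Lemma 1 says that $\alpha_h\le\epsilon/8$.

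A pair $(e,\rho)\in\mathbb R^d\times\mathbb R$ *links* a guide $w$ to $\tau_h$ if, whenever $w_i$ is finite, coordinate $i$ is active at time $h$ and

$$w_i=x_{h,i}+e_i-\rho.$$

The pair $(0,\epsilon/2)$ links $w_1$ to $\tau_1$. If $(e,\rho)$ links $w$ to $\tau_h$, then for every finite entry $w_i$ and every outcome $j$,

$$w_i+z_{j,i}+\beta_j=x_{h+1,i}+e^j_i-(\rho-\beta_j).\tag{8}$$

### B.1 Proof of Lemma 1

Let $\varphi$ be the fractional part of $c_i/\ell$. Then $\operatorname{Var}Z_i(c)=\ell^2\varphi(1-\varphi)$. The distance from $c_i$ to $\ell\mathbb Z$ is $\ell\min\{\varphi,1-\varphi\}$, which is at most $|c_i|$. Hence

$$\operatorname{Var}Z_i(c)\le\min\{\ell^2/4,\ \ell|c_i|\}.$$

Suppose coordinate $i$ is active at exactly the steps $1,\dots,k$ of the history. Since $x_{k,i}\ge-R$,

$$\sum_{t<k}|c_{t,i}|=2\sum_{t<k}c_{t,i}^+-x_{k,i}\le3R.\tag{9}$$

The contribution of this coordinate is therefore at most $3R\ell+\ell^2/4\le4R\ell$. It is also at most $H\ell^2/4$. Thus

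$$\sum_h\sigma_h\le d\min\{H\ell^2/4,\ 4R\ell\}.$$

Recall that $\ell\le\epsilon/(32dF)$. If $F=\sqrt H$, then $dH\ell^2/4\le\epsilon^2/8$. If $F=L=R/\epsilon$, then $4dR\ell\le\epsilon^2/8$. ∎

### B.2 Proof of Lemma 2

There is nothing to prove if $V^*=-\infty$. Otherwise, fix a feasible policy $\pi$, and let $V_h^\pi(\tau_h)$ be its expected reward from time $h$ onward.

**Claim 3.** *Suppose $\tau_h$ has positive probability under $\pi$, the pair $(e,\rho)$ links $w$ to $\tau_h$, and*

$$\rho\ge\Phi(e)+\epsilon/2-\alpha_h-(h-1)\eta.\tag{10}$$

*Then $W_h(s_h,w)\ge V^\pi_h(\tau_h)$.*

*Proof.* Both $\alpha_h$ and $(h-1)\eta$ are at most $\epsilon/8$. So (10) and (7) give $e_i\le\rho$ for every $i$, and hence $w\le x_h\le0$. This proves the claim for $h=H+1$, where both sides are zero.

Let $h\le H$ and assume the claim for $h+1$. Consider an extension $\tau_{h+1}=(\tau_h,a,c,s')$ of positive probability. Define

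$$\beta_j:=\eta\Big\lceil\frac{\Phi(e)-\Phi(e^j)+\sigma_h/\epsilon}{\eta}\Big\rceil.$$

By (6), $\beta$ is a hedge. Put $\rho^j:=\rho-\beta_j$ and $w^j:=\operatorname{cut}(w+z_j+\beta_j\mathbf 1)$. The ceiling adds at most $\eta$, so

$$\rho^j\ge\Phi(e^j)+\epsilon/2-\alpha_{h+1}-h\eta.$$

This is (10) at time $h+1$. In particular, $e^j_i\le\rho^j$ for every $i$.

If $w^j_i$ is finite, then so is $w_i$, and coordinate $i$ is active at time $h$. By (8),

$$-R\le w_i^j=x_{h+1,i}+e_i^j-\rho^j\le x_{h+1,i}.$$

Thus $i$ is still active at time $h+1$, and $(e^j,\rho^j)$ links $w^j$ to $\tau_{h+1}$.

The induction hypothesis now applies to every $j$ and gives $Y_h(s',w,c)\ge V^\pi_{h+1}(\tau_{h+1})$. Consequently, every action $a$ supported by $\pi_h(\tau_h)$ satisfies

$$W_h(s_h,w)\ge r_h(s_h,a)+\mathbb E_{c,s'}\big[V^\pi_{h+1}(\tau_h,a,c,s')\big].$$

Averaging over $a\sim\pi_h(\tau_h)$ completes the induction. ∎

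The pair $(0,\epsilon/2)$ satisfies (10) at $h=1$. Hence $W_1(s_0,w_1)\ge V^\pi$ for every feasible $\pi$. ∎

### B.3 Proof of Lemma 3

Write $w'\preceq w$ if $w'$ is obtained from $w$ by subtracting a nonnegative integer multiple of $\eta\mathbf 1$ and retiring any set of entries.

**Claim 4.** *If $w'\preceq w$, then $W_h(s,w')\ge W_h(s,w)$.*

*Proof.* The claim is trivial if $w$ has a positive entry. Otherwise neither guide has one, and the case $h=H+1$ follows. For $h\le H$, the available actions and hedges do not depend on the guide, and

$$\operatorname{cut}(w'+z_j+\beta_j\mathbf 1)\preceq\operatorname{cut}(w+z_j+\beta_j\mathbf 1).$$

Backward induction in Definition 3 gives the claim. ∎

**Value.** Whichever outcome $j$ the policy selects, the definition of $Y_h$ and Claim 4 give

$$W_{h+1}(s_{h+1},w_{h+1})\ge Y_h(s_{h+1},w_h,c_h).$$

If $W_h(s_h,w_h)$ is finite, then $Y_h$ is finite for every supported outcome of the chosen action. By induction, $W_h(s_h,w_h)$ is finite along every run, and so $w_h\le0$. Moreover,

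$$W_h(s_h,w_h)\le r_h(s_h,a_h)+\mathbb E\big[W_{h+1}(s_{h+1},w_{h+1})\mid\tau_h\big].$$

Taking expectations and summing over $h$ shows that the value is at least $W_1(s_0,w_1)$.

**Feasibility.** Fix a run. Let $\rho_1:=\epsilon/2$ and $\rho_{h+1}:=\rho_h-\beta_j$, using the hedge and outcome selected at time $h$. By (8) and the last line of Algorithm 1, $(e_h,\rho_h)$ links $w_h$ to $\tau_h$ for every $h$.

The selected $j$ minimizes $\Phi(e^j)-\beta_j$, so it does at least as well as the average under $q$. By (6) and $\sum_jq_j\beta_j\ge0$,

$$\rho_{h+1}+\Phi(e_{h+1})\le\rho_h+\Phi(e_h)+\sigma_h/\epsilon.$$

Therefore $\rho_{h+1}+\Phi(e_{h+1})\le\epsilon/2+\alpha_{h+1}\le5\epsilon/8$.

Suppose $w_{h,i}$ is finite, and let $\tilde w_i:=w_{h,i}+z_{j,i}+\beta_j$ be its update before any retirement. By (7) and (8),

$$x_{h+1,i}\le\tilde w_i+\rho_{h+1}+\Phi(e_{h+1})+\epsilon/4\le\tilde w_i+\epsilon.$$

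There are two cases.

1. The entry stays finite. Then $\tilde w_i=w_{h+1,i}\le0$, so $x_{h+1,i}\le\epsilon$.
2. The entry is retired at this step. Then $\tilde w_i<-R$ or $x_{h+1,i}<-R$, and either way $x_{h+1,i}<-R+\epsilon$. The remaining steps add at most $Hc_{\max}=R$, so coordinate $i$ stays below $\epsilon$ for the rest of the episode.

Every entry is finite initially, so these cases cover all coordinates at all times. ∎

### B.4 Proof of Theorem 2

Correctness follows from Lemmas 2 and 3. It remains to bound the complexity.

**Table size.** The finite entries of a guide share one of $K$ residues modulo $\ell$. Given that residue, each entry has at most $R/\ell+2$ possible values in $\Gamma$, counting $-\infty$. Since $m\le64dF$ and $K\le2H/F$,

$$|\Gamma|\le K(Lm+2)^d\le\frac{2H}F(66dLF)^d=O(HL^dF^{d-1}).$$

Storing a value and an action for each $(h,s,w)$ gives the space bound.

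**Computing a hedge.** Fix $(h,s',w,c)$. If every entry of $w$ is retired, then $\beta=0$ is optimal. Otherwise, for $b\in\eta\mathbb Z$, define

$$f_j(b):=W_{h+1}\big(s',\operatorname{cut}(w+z_j+b\mathbf 1)\big).$$

By Claim 4, $f_j$ is nonincreasing. Let $\mu_j$ be the largest entry of $w+z_j$. Then $f_j(b)=-\infty$ for $b>-\mu_j$, and $f_j$ is constant for $b<-R-\mu_j$. Its values thus form a sorted list of length $O(R/\eta)=O(HL)$, and each list entry takes one table lookup.

For a finite threshold $v$, let $b_j(v)$ be the largest $b$ with $f_j(b)\ge v$, or $-\infty$ if there is none. Binary search finds it. By monotonicity,

$$Y_h(s',w,c)\ge v\iff\sum_jq_j\,b_j(v)\ge0.$$

If $Y_h(s',w,c)$ is finite, it occurs in one of the at most $d+1$ lists. A second binary search in each list finds the largest threshold $v$ that passes the test, and $\beta_j:=b_j(v)$ is an optimal hedge. If no finite list entry passes, the value is $-\infty$. The procedure takes $\tilde O(1)$ time, which also bounds the work per step of the policy.

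Each of the $HS|\Gamma|$ table entries needs at most $ASn$ such computations. This gives the stated planning time.

**Zero rewards.** Now $W$ takes only the values $0$ and $-\infty$, and the fully retired guide has value $0$. Every other $w\in\Gamma$ equals $w^\circ-t\mathbf 1$, where $t\in\eta\mathbb Z\cap[0,R]$ and $w^\circ\in\Gamma$ has largest entry $0$. The finite entries of $w^\circ$ are multiples of $\ell$, so there are at most $d(R/\ell+2)^{d-1}=O((LF)^{d-1})$ choices of $w^\circ$.

By Claim 4, the map $t\mapsto W_h(s,\operatorname{cut}(w^\circ-t\mathbf 1))$ is determined by a single threshold. We store only this threshold and find it with $O(\log(2HL))$ evaluations of Definition 3. The total time is $\tilde O(H(LF)^{d-1}S^2An)$. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 2

The first statement is Theorem 2 with $F\le\sqrt H$.

For general distributions, first normalize as in Section 3. Form $M'$ by replacing each cost entry $c_i$ with $\max\{c_i,-R\}$, rounded down to a multiple of $\epsilon/(2H)$. The new supports have at most $(4HL+2)^d$ points, and the oracle supplies their probabilities.

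A feasible run of $M$ remains feasible under the new costs. In each coordinate, the new partial sums are at most the old ones until the first truncation. Just after that step, the new partial sum is at most $-R$, and it can rise by at most $R$ afterwards.

A policy for $M$ can be simulated in $M'$ by privately sampling each original cost conditional on the time, state, action and rounded cost. This preserves the law of the states and actions. Conditioning on the observed history turns the simulation into an ordinary randomized policy. Thus the optimal value of $M'$ is at least $V^*$.

Conversely, each true cost entry exceeds its replacement by at most $\epsilon/(2H)$. An $(\epsilon/2)$-feasible policy for $M'$ is therefore $\epsilon$-feasible for $M$, with the same value. Apply the first statement to $M'$ with tolerance $\epsilon/2$ and $n=O((H^2c_{\max}/\epsilon)^d)$. ∎

### C.2 Proof of Corollary 3

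Divide coordinate $i$ of the costs and budget by $|B_i|$. Relative feasibility becomes additive feasibility, and all cost entries are at most $\chi$. ∎

### C.3 Proof of Corollary 4

Rescale so that $B=\mathbf 1$, normalize, and run Algorithm 1 with $R:=2$ and $L:=2/\epsilon$. First-step costs now lie in $[-1,0]^d$, and later costs are nonnegative. So $x_h\ge-\mathbf 1$ always.

The proofs in Appendix B use the identity $R=Hc_{\max}$ in only two places.

The first is (9), which needs $\sum_{t<h}c_{t,i}^+\le R$ to conclude that $\alpha_{h+1}\le\epsilon/8$. Here this sum is at most $x_{h,i}+1$, so the inequality holds whenever $x_h\le\epsilon\mathbf 1$. That condition holds in Lemma 2 because the histories are feasible. It holds in Lemma 3 by induction on $h$, since the bound on $x_{h+1}$ uses only $\alpha_{h+1}$.

The second is the retirement case of Lemma 3. That case would give $x_{h+1,i}<-2+\epsilon\le-1$, so it never occurs. This proves the upper bound.

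For the lower bound, take an instance from Theorem 1, add $1$ to every cost entry, and add $H$ to every budget. The costs become nonnegative, and for large $H$ the budgets lie in $[H,2H]$. A feasible policy stays feasible. The violation in Claim 2 occurs at the final step, so it is unchanged.

Use the relative tolerance $\epsilon':=H^{-\theta}/2$. It permits an additive violation of at most $H^{1-\theta}$, so the two cases remain distinguishable. The new parameter is $L=2/\epsilon'=4H^\theta$, and the proof of Corollary 1 applies. ∎
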